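# Exact Rates and Empirical Central Limit Theorems for Function Classes of Integer Smoothness on Sets with Few Tangent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract** The empirical process indexed by the unit ball of $\mathsf C^k(\mathbb R^d)$, $k\in\mathbb N$, is bounded in mean by a series over dyadic cubes. This series is sharp for the larger Besov ball, but it can be too large for $\mathsf C^k$. We determine the sets $\Omega\subseteq\mathbb R^d$ on which it is sharp. Up to constants, it gives the expected supremum for all sample sizes and all laws on $\Omega$ and its magnified copies if and only if the straight lines contained in the weak tangents of $\Omega$ fill out a dimension less than $2k$. Such a set may be unbounded and may have dimension far above $2k$. For every law $P$ on it, the ball is $P$-Donsker if and only if it is $P$-pregaussian, if and only if $\sum_Q\ell(Q)^kP(Q)^{1/2}<\infty$. If $t\Omega\subseteq\Omega$ for some $t>1$, the geometric condition is also necessary for this criterion to hold.

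**Keywords** Donsker class · Empirical process · Lipschitz, Hölder, and Besov spaces · Weak tangent · Wasserstein distance

## 1 Introduction

Entropy bounds give sufficient conditions for a class of smooth functions to obey the empirical central limit theorem. Nickl and Pötscher [15] obtained such bounds for balls in weighted Besov spaces, on $\mathbb R^d$ and on its Borel subsets, and treated $\mathsf C^k$ through its embedding into $\mathsf B^k_{\infty\infty}$. Nickl [14] showed that, in the unweighted case, their restrictions on the parameters essentially cannot be relaxed. One would like to know more, namely for exactly which laws $P$ the theorem holds. The model for such a result is due to Giné and Zinn [9]: the bounded Lipschitz ball on $\mathbb R$ is $P$-Donsker if and only if $\sum_jP([j,j+1))^{1/2}<\infty$. Extensions to smoothness above $d/2$ were given by Arcones [3] and van der Vaart [19]. In that range only the tails of $P$ matter.

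When the support has dimension $2k$ or more, small scales matter as well. The natural candidate for a criterion is then the convergence of

$$S(P)=\sum_Q\ell(Q)^kP(Q)^{1/2},\tag{1}$$

where $Q$ runs through the dyadic cubes of side $\ell(Q)\le1$. Upper bounds of this kind go back to Dudley [5] and are a standard tool for convergence rates of empirical measures [7, 12, 20]. They can be reversed for the Besov ball, in which bumps of arbitrary signs may be superposed at all scales. In $\mathsf C^k$ the $k$-th derivatives of these bumps accumulate, and the obstruction is real. For $k=1$ and the uniform law on a square, the series truncated at the resolution of the sample is of order $\log n$, whereas the expected supremum is of order $\sqrt{\log n}$, by the theorem of Ajtai, Komlós and Tusnády [1].

We identify the geometric source of this obstruction, for all $k$ and $d$. In Sect. 2 we attach to a set $\Omega$ its *ruled dimension* $\Delta(\Omega)$, the dimension filled out by the straight lines that appear when $\Omega$ is magnified. In Sect. 3 we prove that the truncated series gives the order of the empirical process, uniformly over sample sizes and over laws on magnified copies of $\Omega$, if and only if $\Delta(\Omega)<2k$. No regularity, doubling, or self-similarity is assumed of the set or of the law. In Sect. 4 we deduce that (1) characterizes the Donsker laws on every such set, also in the presence of polynomial weights, and we prove a converse for sets with $t\Omega\subseteq\Omega$.

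The main step is the construction of a test function with prescribed signs at many scales. As in [1] we add bumps generation by generation. We do not stop where the $k$-th derivative becomes large, but push it back towards zero at the places where later bumps will be needed. This is possible unless a certain auxiliary measure nearly solves a differential equation of order $k$ with constant coefficients. We show that most of the mass of such a measure has dimension at most $\Delta(\Omega)$, and the terms of (1) decay geometrically along sets of dimension below $2k$.

Several ideas come from elsewhere. The connection between invariant directions of a measure and oscillation of Lipschitz functions is familiar from converses to Rademacher's theorem [2, 13], and a control problem across scales is used for planar matching in [4]. We use Furstenberg's averaging over scales [8] and local entropy averages as in Hochman and Shmerkin [10]. Lemma 1 is in the spirit of Hörmander [11], and Proposition 4 is a variant of the Fourier approach to matching in [16]. For $k=1$, bounded sets with no tangent line at all are snowflakes [18], and in that special case one can argue as for Hölder classes.

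## 2 Smoothness Classes and Tangent Lines: Definitions and Basic Properties

Fix $k,d\in\mathbb N$, and let $\mathcal F_k$ be the unit ball of $\mathsf C^k(\mathbb R^d)$ for the norm $\sum_{|\alpha|\le k}\|D^\alpha f\|_\infty$. We write $\nabla^kf=(D^\alpha f)_{|\alpha|=k}\in\mathbb R^\kappa$, and $(e_\alpha)$ for the standard basis of $\mathbb R^\kappa$. The total mass of a measure $\nu$ is $\|\nu\|$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $k$.

Let $\mathcal D$ be the family of half-open dyadic cubes of side at most one, and put $Q_0=[0,1)^d$. For a cube $Q$, the open concentric cube of side $t\ell(Q)$ is denoted by $tQ$. We fix smooth functions $0\le\phi_Q\le1$, all rescalings of one function, which equal $1$ on $3Q$ and have compact support in $5Q$.

For a law $P$, let $\mathbb G_n=\sqrt n(P_n-P)$ be the empirical process of $n$ independent observations, and let $\mathbb G_\infty$ be the $P$-Brownian bridge. We follow [6] for the notions of Donsker and pregaussian classes.

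**Definition 1** Put $\varphi_n(t)=\min(\sqrt t,\sqrt n\,t)$ and $\varphi_\infty(t)=\sqrt t$. For $n\in\mathbb N\cup\{\infty\}$ define

$$R_n(P)=E\sup_{f\in\mathcal F_k}|\mathbb G_n(f)|,\qquad S_n(P)=\sum_{Q\in\mathcal D}\ell(Q)^k\varphi_n(P(Q)).$$

Note that $1\le S_n(P)\uparrow S_\infty(P)=S(P)$. The following bound is standard.

**Proposition 1** *For every law $P$ and every $n$ we have $R_n(P)\le CS_n(P)$.*

*Proof* On each $Q\in\mathcal D$ take the Taylor polynomial of $f\in\mathcal F_k$ of degree $k-1$ at the corner $x_Q$. Telescoping over the generations gives

$$f=\sum_{Q\in\mathcal D}\sum_{|\alpha|<k}c_{Q,\alpha}(f)\,\ell(Q)^kg_{Q,\alpha},\qquad g_{Q,\alpha}(x)=\Big(\frac{x-x_Q}{\ell(Q)}\Big)^\alpha\mathbf 1_Q(x),\tag{2}$$

with $|c_{Q,\alpha}(f)|\le C$. Now use $E|\mathbb G_n(g_{Q,\alpha})|\le2\varphi_n(P(Q))$. □

We give the closed subsets of $\mathbb R^d$ the compact metrizable topology in which $F_i\to F$ means that $\operatorname{dist}(x,F_i)\to\operatorname{dist}(x,F)\in[0,\infty]$ for every $x$.

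**Definition 2** (Ruled dimension) Let $\Omega\subseteq\mathbb R^d$ be a non-empty Borel set. A *magnified copy* of $\Omega$ is a set $r^{-1}(\Omega-x)$ with $0<r\le1$ and $x\in\mathbb R^d$. A *weak tangent* is a limit of closures of magnified copies, and $\mathcal W$ is the family of all weak tangents. For $L$ a power of two and $F\in\mathcal W$, count the dyadic cubes of side $1/L$ in $Q_0$ whose closure meets a straight line contained in $F$. Let $N(L)$ be the maximum of this count over $F$, and put

$$\Delta(\Omega)=\limsup_{L\to\infty}\frac{\log^+N(L)}{\log L}.$$

The family $\mathcal W$ is compact and contains the closure of $\Omega$. It is stable under translations and under dilations by factors at least one.

*Remark 1* We have $\Delta(\mathbb R^d)=d$, and $\Delta(\Omega)$ never exceeds the Assouad dimension of $\Omega$. It can be much smaller. If, for some $c>0$, every segment of length $r\le1$ contains a point at distance at least $cr$ from $\Omega$, then $\Delta(\Omega)=0$. This applies to $K^d$ for every central self-similar Cantor set $K\subset\mathbb R$, although the dimension of $K^d$ can be arbitrarily close to $d$. In contrast, $\Delta(\mathbb R\times K^{d-1})=1+(d-1)\dim K$.

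**Definition 3** For $Q\in\mathcal D$, let $\mathcal T(Q)$ be the set of all $\chi\in C_c^\infty(3Q)$ with $|\nabla\nabla^k\chi|\le1/\ell(Q)$. For a finite measure $\nu$ put

$$\gamma(\nu,Q)=\min_{T\in\mathbb R^\kappa,\ |T|=1}\ \sup_{\chi\in\mathcal T(Q)}\int\langle T,\nabla^k\chi\rangle\,d\nu.$$

Thus $\gamma(\nu,Q)=0$ exactly when $T(\partial)\nu=0$ in $3Q$ for some non-zero real homogeneous polynomial $T$ of degree $k$. Functions in $\mathcal T(Q)$ satisfy $|D^\alpha\chi|\le C\ell(Q)^{k-|\alpha|}$ for $|\alpha|\le k+1$. Since $\mathcal T(Q)$ is convex, the separation theorem gives the following fact:

$$\text{if } u\in\mathbb R^\kappa\text{ and }|u|<\gamma(\nu,Q),\text{ then }u=\int\nabla^k\chi\,d\nu\text{ for some }\chi\in\mathcal T(Q).\tag{3}$$

## 3 Two-Sided Bounds for the Empirical Process

### 3.1 Sets of Ruled Dimension Below $2k$

**Theorem 1** *Suppose $\Delta(\Omega)<2k$. Then there is a constant $c(\Omega,k)>0$ such that*

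$$c(\Omega,k)\,S_n(P)\le1+R_n(P)\le C\,S_n(P)$$

*for every $n\in\mathbb N\cup\{\infty\}$ and every law $P$ concentrated on a weak tangent of $\Omega$. In particular, this holds for every law on $\Omega$.*

The proof uses two results from the Appendix. Proposition 2 describes the measures for which $\gamma(\nu,Q)$ is small, and Proposition 3 keeps the $k$-th derivative of a sum of bumps under control. We apply them to auxiliary measures $\nu_j$ that record where bumps will be placed after generation $j$.

*Proof* The upper bound is Proposition 1. For the lower bound, let $P$ be concentrated on $F\in\mathcal W$, and fix $D$ with $\Delta(\Omega)<D<2k$. Put $C_d=2\cdot9^d$. Choose first $K$ and then $\tau\in(0,1/2)$ such that

$$C_d2^{-K/2}\le\tfrac12,\qquad C_d2^{-K(k-D/2)}\le\tfrac14,\qquad C_d2^{Kd/2}\sqrt\tau\le\tfrac14.\tag{4}$$

Next take an integer $s\ge2K$ so large that Proposition 2 holds with $L=2^s$ and $\eta=2^{-s^2}$, and that $L$ exceeds the few constants depending on $d$ and $k$ that occur in Step 2. In this proof, constants may also depend on $L$.

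Fix $m\in\mathbb N$. For $0\le j\le m$ let $\mathcal Q_j$ consist of the dyadic cubes of side $L^{-j}$ in $[-m,m)^d$, and let $\mathcal Q$ be the union of these families. The *children* of $Q$ are its dyadic subcubes of side $\ell(Q)/L$. Put

$$b_Q=\ell(Q)^k\varphi_n(P(3Q)).$$

The cubes $3Q'$, for $Q'$ a child of $Q$, lie in $3Q$ and overlap at most $3^d$ times. Hence, by the Cauchy–Schwarz inequality, every family $\mathcal H$ of children satisfies

$$\sum_{Q'\in\mathcal H}b_{Q'}\le3^dL^{-k}(\#\mathcal H)^{1/2}\,b_Q.\tag{5}$$

Dyadic cubes of intermediate sizes are controlled by their ancestors in the same way. It therefore suffices to prove $\sum_{\mathcal Q}b_Q\le C(1+R_n(P))$ with $C$ independent of $m$.

*Step 1: Unit cubes.* Suppose $P(5Q)\le1/2$. The variance $\sigma^2$ of $\phi_Q$ under $P$ is then at least $P(3Q)/2$, and $E\,\mathbb G_n(\phi_Q)^4\le3\sigma^4+\sigma^2/n$. Hölder's inequality gives

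$$E|\mathbb G_n(\phi_Q)|\ge\frac{\sigma^3}{(3\sigma^4+\sigma^2/n)^{1/2}}\ge\tfrac14\varphi_n(P(3Q)).\tag{6}$$

At most $2\cdot5^d$ cubes of a given size have $P(5Q)>1/2$. Since $\sum_{\mathcal Q_0}\pm\phi_Q\in C\mathcal F_k$ for all choices of signs,

$$B_0:=\sum_{Q\in\mathcal Q_0}b_Q\le C(1+R_n(P)).\tag{7}$$

*Step 2: Rich cubes.* Call $Q\in\mathcal Q$ *rich* if the sum of $b_{Q'}$ over its children exceeds $L^{-1/2}b_Q$. Summing over parents and using (5) for the rich ones, we obtain

$$\sum_{Q\in\mathcal Q}b_Q\le CB_0+C\sum_{Q\text{ rich}}b_Q.\tag{8}$$

Let $Q$ be rich. Then $nP(3Q)\ge1$, since otherwise the sum over the children would be at most $3^dL^{-k}b_Q$. Thus $b_Q=\ell(Q)^kP(3Q)^{1/2}$. The children with $P(3Q')<L^{-2d}P(3Q)$ contribute at most $L^{-1}b_Q$, so by (5) there are at least $9^{-d}L/4$ others. Among these we can select $\kappa+2$ for which the cubes $5Q'$ are disjoint.

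Given any finite measure $\nu$, some combination of the corresponding $\phi_{Q'}$, with a coefficient vector of unit length, satisfies the $\kappa+1$ linear conditions

$$\int\nabla^k\psi\,d\nu=0,\qquad\int\psi\,dP=0.\tag{9}$$

After multiplication by $c\,\ell(Q)^k$ we have $\psi\in\mathcal T(Q)$, $|\psi|\le\ell(Q)^k$, and $cb_Q^2\le\int\psi^2dP\le b_Q^2$. As $nP(3Q)\ge1$, also $E\,\mathbb G_n(\psi)^4\le4b_Q^4$. By Hölder's inequality,

$$E|\mathbb G_n(\psi)|^{1/2}\ge c\,b_Q^{1/2}.\tag{10}$$

*Step 3: The auxiliary measures.* Let $c_0,C_0$ be the constants of Proposition 3. For a small $a\le c_0\eta$, to be fixed in Step 4, put

$$\varepsilon=4C_0a^2,\qquad\theta=\tfrac12\kappa^{-1/2}a\eta.$$

We require $\varepsilon\le1$ and $3^d\theta\le1/2$. We define measures on $F$ backwards, starting from $\nu_m=0$. Given $\nu_j$, put $w_Q=\nu_j(3Q)$ for $Q\in\mathcal Q_j$, and let

$$\mathcal A_j=\{Q\in\mathcal Q_j\text{ rich}:b_Q\ge\varepsilon w_Q\},$$

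$$\mathcal C_j=\{Q\in\mathcal Q_j\text{ rich}:b_Q<\varepsilon w_Q,\ \gamma(\nu_j,Q)>\eta w_Q\}.$$

Choose $y_Q\in3Q\cap F$ for $Q\in\mathcal A_j$, and set

$$\nu_{j-1}=\Big(1-\theta\sum_{Q\in\mathcal C_j}\mathbf 1_{3Q}\Big)\nu_j+\sum_{Q\in\mathcal A_j}b_Q\delta_{y_Q}.\tag{11}$$

Write $\mathcal A$ and $\mathcal C$ for the unions over $j$, and $A=\sum_{\mathcal A}b_Q$. Then

$$\nu_j\le2\nu_{j-1},\qquad\|\nu_j\|\le A,\qquad\|\nu_{-1}\|+\theta\sum_{Q\in\mathcal C}w_Q=A.\tag{12}$$

For $Q\in\mathcal A_j$, let $\psi_Q$ be the function of Step 2 for $\nu=\nu_j$. For $Q\in\mathcal C_j$ and $|\alpha|=k$, use (3) to choose $\chi_{Q,\alpha}\in\mathcal T(Q)$ with $\int\nabla^k\chi_{Q,\alpha}\,d\nu_j=\eta w_Qe_\alpha$. Nothing so far depends on the sample.

*Step 4: The test function.* Change the sign of each $\psi_Q$, if necessary, so that $\mathbb G_n(\psi_Q)\ge0$. Proposition 3 yields random numbers $h_Q\in(0,1]$, functions $\chi_Q\in\{\pm\chi_{Q,\alpha}\}$, and functions $\Psi_j$, such that

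$$f=a\sum_{Q\in\mathcal A}h_Q\psi_Q+a\sum_{Q\in\mathcal C}h_Q\chi_Q\in C_0\mathcal F_k.$$

By (11) and Part 2 of that proposition,

$$\int\Psi_{j-1}\,d\nu_j\le\int\Psi_{j-1}\,d\nu_{j-1}+2\theta\sum_{\mathcal C_j}\frac{w_Q}{h_Q}-\frac12\sum_{\mathcal A_j}\frac{b_Q}{h_Q}.$$

Add the inequality in Part 3, and use $C_0a^2w_Q\le b_Q/4$ on $\mathcal A_j$. This gives

$$\int\Psi_j\,d\nu_j-\int\Psi_{j-1}\,d\nu_{j-1}\le4\theta\sum_{\mathcal C_j}w_Q-\frac14\sum_{\mathcal A_j}\frac{b_Q}{h_Q}.$$

We sum over $j$. Since $\nu_m=0$ and $\Psi_{-1}=1$, (12) shows that $\sum_{\mathcal A}b_Q/h_Q\le16A$ for every sample. The Cauchy–Schwarz inequality and (10) now imply

$$16A\cdot E\sum_{\mathcal A}h_Q|\mathbb G_n(\psi_Q)|\ge E\Big(\sum_{\mathcal A}b_Q^{1/2}|\mathbb G_n(\psi_Q)|^{1/2}\Big)^2\ge cA^2.$$

On the other hand, $E|\mathbb G_n(\chi_Q)|\le\sum_\alpha E|\mathbb G_n(\chi_{Q,\alpha})|\le Cb_Q$ for $Q\in\mathcal C$, and $\sum_{\mathcal C}b_Q\le\varepsilon A/\theta\le CaA/\eta$ by (12). Hence

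$$C_0R_n(P)\ge E\,\mathbb G_n(f)\ge a\,(c-Ca/\eta)A,$$

where $c$ and $C$ do not depend on $a$. We fix $a$ small enough to conclude that

$$A\le CR_n(P).\tag{13}$$

*Step 5: The remaining rich cubes.* Put $\vartheta=K/s\le1/2$, so that $L^\vartheta=2^K$, and let $z_Q=b_Q^\vartheta w_Q^{1-\vartheta}$. Let $Q\in\mathcal Q_j$ with $j<m$, and let $\mathcal H$ be a family of its children. By Hölder's inequality and (12),

$$\sum_{Q'\in\mathcal H}z_{Q'}\le\Big(\sum_{\mathcal H}b_{Q'}\Big)^\vartheta\Big(2\sum_{\mathcal H}\nu_j(3Q')\Big)^{1-\vartheta}.\tag{14}$$

In particular, the sum over all children is at most $Cz_Q$. We claim that it is at most $z_Q/2$ if $Q\notin\mathcal A\cup\mathcal C$.

If $Q$ is not rich, (14) gives the bound $C_d2^{-K/2}z_Q$. If $Q$ is rich, then $w_Q>0$ and $\gamma(\nu_j,Q)\le\eta w_Q$. At most $3^dL^D$ children satisfy $\nu_j(3Q')\ge L^{-D}w_Q$. By (5) and (14) they contribute at most $C_d2^{-K(k-D/2)}z_Q$. For the other children, Proposition 2 gives $\sum\nu_j(3Q')\le\tau w_Q$, so they contribute at most $C_d2^{Kd/2}\sqrt\tau\,z_Q$. The claim follows from (4).

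Summing over parents, and using $z_Q\le b_Q+w_Q$ and (12), we get

$$\sum_{\mathcal Q}z_Q\le2\sum_{\mathcal Q_0}z_Q+C\sum_{\mathcal A\cup\mathcal C}z_Q\le C\big(B_0+A/\varepsilon+A/\theta\big).$$

A rich cube outside $\mathcal A$ has $b_Q\le w_Q$, and hence $b_Q\le z_Q$. As $a$ is now fixed, the sum of $b_Q$ over all rich cubes is at most $C(B_0+A)$. Together with (7), (8), and (13), this completes the proof. □

### 3.2 Sets of Ruled Dimension at Least $2k$

The hypothesis of Theorem 1 cannot be weakened for any set, even when $\Delta(\Omega)=2k$.

**Theorem 2** *Suppose $\Delta(\Omega)\ge2k$. Then for every $\varepsilon>0$ there is a finitely supported law $P'$ on a magnified copy of $\Omega$ such that*

$$1+\sup_{n\in\mathbb N}R_n(P')\le\varepsilon S(P').$$

*Proof* Put $q=2k-1$. In this proof $I$ and $J$ are dyadic subcubes of $[0,1)^{d-1}$, and $\hat I$ is the dyadic parent of $I$, of twice its side. Call $Y\subseteq[0,1)^{d-1}$ *admissible* if an isometric image of $\mathbb R\times Y$ lies in a weak tangent of $\Omega$. Let $M(L)$ be the largest number of dyadic cubes of side $1/L$ that an admissible set can meet.

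*Step 1: Parallel lines.* We show that $M(L)\ge cL^q$ for every power of two $L$. For $F\in\mathcal W$, the lines in $F$ with a given direction meet the closures of at most $CLM(L)$ cubes of side $1/L$ in $Q_0$. By compactness of $\mathcal W$ and of the sphere, the same bound holds for the lines with directions in a spherical cap, provided the cap is small enough in terms of $L$ and $\Omega$. Apply this repeatedly to magnified cubes, and cover the sphere by finitely many caps. This gives $N(L^i)\le C'(CLM(L))^i$ with $C'$ independent of $i$. Since $N$ is non-decreasing and $\Delta(\Omega)\ge2k$, it follows that $CLM(L)\ge L^{2k}$.

*Step 2: A measure on the cross-section.* For a measure $\sigma$ on $[0,1)^{d-1}$ write

$$b_I=\big(\ell(I)^q\sigma(I)\big)^{1/2},\qquad B=\sum_Ib_I.$$

Given $\delta>0$, we construct a law $\sigma$ on a finite admissible set, and a finite measure $\rho$, with

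$$1+\|\rho\|+\sum_I(b_I-\rho(I))^+\le\delta B.\tag{15}$$

For a given $L$, let $Y$ be an admissible set with exactly one point in each of $M(L)$ cubes of side $1/L$, and let $\pi$ be the uniform law on $Y$.

Suppose first that $M(L)/L^q$ is bounded, and let constants depend on the bound. Take $\sigma=\pi$. For $\ell(I)\ge1/L$, magnifying $I$ shows that $\sigma(I)\le M(L\ell(I))/M(L)\le C\ell(I)^q$. Hence $b_I\ge c\,\sigma(I)$ and $B\ge c\log L$. Also, the sum of $\ell(I)^q$ over all $I$ meeting $Y$ is at most $C\log L$. Since $b_I\le K\sigma(I)+\ell(I)^q/K$, we obtain (15) for large $L$ from $\rho=K\sigma$ with $K=\sqrt{\log L}$.

Suppose next that $M(L)/L^q$ is unbounded. Given $m$, choose $L$ with $M(L)\ge4^mL^q$. For $1\le t\le m$, let $\mathcal S_t$ consist of the maximal cubes satisfying

$$0<\pi(I)\le4^{-t}\ell(I)^q.$$

These are proper subcubes of the unit cube, and they partition $Y$. For each of them, let $y_I\in Y$ be the point reached from $I$ by passing repeatedly to a subcube of half the side with the largest $\pi$-mass. Define

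$$\sigma=\sum_{t=1}^m4^{-t}\sum_{I\in\mathcal S_t}\pi(I)\delta_{y_I}.$$

Its mass lies in $[1/4,1/3]$, so normalizing it affects only constants.

For $I\in\mathcal S=\bigcup_t\mathcal S_t$, let $t(I)$ be the least $t$ with $I\in\mathcal S_t$, and put $a_I=(4^{-t(I)}\ell(I)^q\pi(I))^{1/2}\le b_I$. If $I$ belongs to $r+1$ of the families, then $a_I\ge2^r\pi(I)\ge(r+1)\pi(I)$. Therefore $B\ge m$.

If $J$ strictly contains a member of $\mathcal S_t$, then the $t$-th term of $\sigma$ gives $J$ the mass $4^{-t}\pi(J)$, and $4^{-t}\ell(J)^q<\pi(J)$ by maximality. This has two consequences. First, for every $J$,

$$b_J\le2\pi(J)+2\sum_{I\in\mathcal S:\ y_I\in J\subseteq I}\Big(\frac{\ell(J)}{\ell(I)}\Big)^{1/2}a_I.\tag{16}$$

Second, $4^{-t(I)}\ell(I)^q\le b_{\hat I}$ for $I\in\mathcal S$, whence $a_I\le K\pi(I)+b_{\hat I}/K$ for every $K\ge1$.

The terms of (16) with $\ell(J)<\ell(I)/K$ add up, over all $J$, to at most $CK^{-1/2}B$. In the other terms $\pi(I)\le K^d\pi(J)$ by the choice of $y_I$, and we insert the bound for $a_I$. With $\rho=10K^{d+1}\pi$ we get

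$$\sum_J(b_J-\rho(J))^+\le CK^{-1/2}B.$$

Taking first $K$ and then $m$ large proves (15).

*Step 3: Return to $\Omega$.* Let $\lambda$ be Lebesgue measure on $[0,1)$, and put $P=\lambda\otimes\sigma$. Then $S(P)=B<\infty$. By (15) and Proposition 4 in the Appendix, the ratio $(1+\sup_nR_n(P))/S(P)$ can be made arbitrarily small.

Let $\iota$ be an isometry taking $\mathbb R\times Y$ into a weak tangent. Cut $[0,1)\times Y$ into dyadic segments of length $2^{-i}$. There is a map $\Phi$ from $[0,1)\times Y$ into a magnified copy of $\Omega$ which is constant on each segment and satisfies $|\Phi-\iota|\le2^{1-i}$. Put $P'=P\circ\Phi^{-1}$.

For $f\in\mathcal F_k$ we have $f\circ\iota\in C\mathcal F_k$. On each segment, $f\circ\Phi-f\circ\iota$ is $C$-Lipschitz and bounded by $C2^{-i}$. The expansion (2) with $k=d=1$, started at these segments, gives

$$\sup_nR_n(P')\le C\sup_nR_n(P)+C(\#Y)2^{-i/2}.$$

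If $\ell(Q)\ge2^{-i}$, then $\Phi$ maps the part of $[0,1)\times Y$ in $Q$ into at most $C$ dyadic cubes of the same side, each of which arises from at most $C$ cubes $Q$. Hence $S(P')\ge cS(P)$ for large $i$, and the theorem follows. □

Since $S_n\uparrow S$, the two theorems combine as follows.

**Corollary 1** *The ratio $(1+R_n(P))/S_n(P)$ is bounded away from zero, over all $n\in\mathbb N$ and all laws $P$ on magnified copies of $\Omega$, if and only if $\Delta(\Omega)<2k$.*

*Remark 2* If $\mathcal F_k$ is replaced by the unit ball of $\mathsf B^k_{\infty\infty}(\mathbb R^d)$, the two-sided bound holds for every law on $\mathbb R^d$, by routine arguments. The upper bound follows as in (2) from local approximation by polynomials of degree $k$. The lower bound follows from (6), because all sums $\sum\pm\ell(Q)^k\phi_Q$ are uniformly bounded in that space; see [17] for these descriptions by oscillations and by atoms. Corollary 1 thus says exactly when the embedding used in [15] loses no more than constants.

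*Remark 3* For $k=1$ and bounded $\Omega$, the quantity $R_n(P)/\sqrt n$ is comparable to the expected Wasserstein distance $E\,W_1(P_n,P)$. If $\Delta(\Omega)<2$, then $n^{-1/2}+E\,W_1(P_n,P)$ is therefore of exact order

$$\sum_{Q\in\mathcal D}\ell(Q)\min\big\{P(Q),(P(Q)/n)^{1/2}\big\},$$

uniformly in $n$ and in the law $P$ on $\Omega$.

## 4 Applications to the Empirical Central Limit Theorem

Let $\langle x\rangle=(1+|x|^2)^{1/2}$. For $\beta\in\mathbb R$, the unit ball of the weighted space $\mathsf C^k(\mathbb R^d,\langle x\rangle^\beta)$ of [15] is $\mathcal F_{k,\beta}=\{f\langle x\rangle^{-\beta}:f\in\mathcal F_k\}$. It contains unbounded functions if $\beta<0$.

**Theorem 3** *Let $\Omega\subseteq\mathbb R^d$ be a non-empty Borel set.*

1. *Suppose $\Delta(\Omega)<2k$. For every law $P$ on $\Omega$ and every $\beta\in\mathbb R$, the class $\mathcal F_{k,\beta}$ is $P$-Donsker if and only if it is $P$-pregaussian, if and only if*
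$$\sum_{Q\in\mathcal D}\langle x_Q\rangle^{-\beta}\ell(Q)^kP(Q)^{1/2}<\infty.\tag{17}$$
2. *Suppose $\Delta(\Omega)\ge2k$ and $t\Omega\subseteq\Omega$ for some $t>1$. Then there is a law $P$ on $\Omega$ such that $\mathcal F_k$ is $P$-Donsker although $S(P)=\infty$.*

*Proof* We use the following form of the asymptotic equicontinuity criterion. A class is Donsker if, for every $\varepsilon>0$, it lies in the sum of a bounded finite-dimensional subset of $L^2(P)$ and a class over which $\sup_nE\sup|\mathbb G_n|\le\varepsilon$.

Under (17), the $L^2(P)$-norms of the functions $\ell(Q)^kg_{Q,\alpha}\langle x\rangle^{-\beta}$ are summable. Truncating (2) then shows that $\mathcal F_{k,\beta}$ is $P$-Donsker, and hence pregaussian.

Conversely, let $\mathcal F_{k,\beta}$ be pregaussian. Then $\langle x\rangle^{-\beta}\in L^2(P)$, and the isonormal process of $L^2(P)$ has a finite expected supremum on $\mathcal F_{k,\beta}$. Let $P^*$ be the law proportional to $\langle x\rangle^{-2\beta}P$. Up to a factor, this process is the isonormal process of $L^2(P^*)$ indexed by $\mathcal F_k$. So $R_\infty(P^*)<\infty$, and Theorem 1 gives $S(P^*)<\infty$, which is (17).

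For Part 2, note that every magnified copy of $\Omega$ is mapped into $\Omega$ by a similarity with ratio in $[1/t,1]$. Such a map changes $R_n$ and $S$ by bounded factors. Theorem 2 therefore provides finitely supported laws $P^{(i)}$ on $\Omega$ with

$$\Gamma_i:=1+\sup_nR_n(P^{(i)})\le4^{-i}S(P^{(i)}).$$

Let $P=\sum_iw_iP^{(i)}$, where $w_i=w\,4^{-i}\Gamma_i^{-2}$ and $w$ is the normalizing constant. Then $S(P)\ge\sqrt{w_i}\,S(P^{(i)})\ge2^i\sqrt w$ for every $i$, so $S(P)=\infty$.

Label each observation with the component from which it is drawn, and let $n_i$ be the number of labels equal to $i$. Then

$$\mathbb G_n(f)=\sum_i\Big[\sqrt{n_i/n}\;\mathbb G^{(i)}_{n_i}(f)+\frac{n_i-nw_i}{\sqrt n}\int f\,dP^{(i)}\Big],$$

where $\mathbb G^{(i)}$ is the empirical process of the $i$-th subsample. The $i$-th term is finite-dimensional, and its expected supremum over $\mathcal F_k$ is at most $\sqrt{w_i}\,\Gamma_i=2^{-i}\sqrt w$. The criterion, applied on the labelled sample space, shows that $\mathcal F_k$ is $P$-Donsker. □

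In particular, $S(P)<\infty$ characterizes the Donsker laws for $\mathcal F_k$ on the whole of $\mathbb R^d$ if and only if $d<2k$. In that case the unit cubes dominate the series, and Part 1 reduces to the tail conditions of [3, 9, 19]. On the sets $K^d$ of Remark 1, Part 1 applies for all $k$ and $d$, and all scales can contribute.

Some assumption such as $t\Omega\subseteq\Omega$ is needed in Part 2. A compact set can have $\mathbb R^d$ as a weak tangent and still have box dimension zero, in which case (1) converges for every law on it. We also note that, when $\Delta(\Omega)\ge2k$, our results do not provide a replacement for (1).

## Appendix

The first lemma is the source of the lines in Definition 2.

**Lemma 1** *Let $\nu\ne0$ be a measure on $\mathbb R^d$ with $\nu(B(0,r))=O(r^A)$ as $r\to\infty$, for some $A>0$. Suppose $T(\partial)\nu=0$ for a non-zero real homogeneous polynomial $T$. If $R_i\to\infty$ and $R_i^{-1}\operatorname{supp}\nu\to F$, then $F$ contains a line through the origin.*

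*Proof* Constants here may depend on everything except $i$. The support $\Sigma$ of the tempered distribution $\hat\nu$ is non-empty and lies in $\{T=0\}$. Let $p$ be a non-zero real polynomial of least degree vanishing on $\Sigma$. By minimality, $\nabla p(\xi_0)\ne0$ for some $\xi_0\in\Sigma$. Choose a Schwartz function $g$ with $(g*\nu)(0)\ne0$, such that $\hat g$ is supported in a ball about $\xi_0$ on which $|\nabla p|\ge c$.

Write $R=R_i$ and $\theta=R^{-2/3}$. A smooth partition of unity splits $\hat g$ into $O(\theta^{-d})$ pieces, each supported in a ball of radius $C\theta$. For one of them, say $\hat g_1$, the function $u=g_1*\nu$ satisfies $|u(0)|\ge c\theta^d$. We have $|g_1(x)|\le C_m(1+\theta|x|)^{-m}$ for every $m$. Consequently $|u(x)|\le C(R+|x|)^A$ everywhere, and

$$|u(x)|\le C_mR^{A-m/3}\quad\text{if }|x|\le CR\text{ and }\operatorname{dist}(x,\operatorname{supp}\nu)\ge cR.\tag{18}$$

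Pick $\xi_1\in\operatorname{supp}\hat u$, and let $e_i=\nabla p(\xi_1)/|\nabla p(\xi_1)|$. Since $p$ vanishes on $\operatorname{supp}\hat u$, Taylor's formula gives $|e_i\cdot(\xi-\xi_1)|\le C\theta^2$ on that set. After multiplication by a character, the function $t\mapsto u(te_i)$ therefore becomes a function $v$ with spectrum in $[-C\theta^2,C\theta^2]$. Writing $v$ as its own convolution with a Schwartz kernel of width $\theta^{-2}=R^{4/3}$, we obtain

$$|v^{(m)}(t)|\le C_mR^{4(A-m)/3}\quad\text{for }|t|\le R^{4/3}.$$

On any interval $|t|\le CR$, the function $v$ is thus within $C_mR^{(4A-m)/3}$ of its Taylor polynomial of degree $m-1$ at zero.

Pass to a subsequence with $e_i\to e$, and suppose that $t_0e\notin F$ for some real $t_0$. For large $i$, (18) applies to $x=te_i$ on an interval $|t-t_0R|\le cR$. The Taylor polynomial is then $O(R^{(4A-m)/3})$ on this interval. By the equivalence of norms on polynomials of degree less than $m$ in the variable $t/R$, the same bound holds at $t=0$. For large $m$ this contradicts $|v(0)|\ge cR^{-2d/3}$. Hence $\mathbb Re\subseteq F$. □

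**Proposition 2** *Let $D>\Delta(\Omega)$ and $\tau>0$. For all sufficiently large $s$, the following holds with $L=2^s$ and $\eta=2^{-s^2}$. Let $\nu$ be a finite measure on some $F\in\mathcal W$, and let $Q\in\mathcal D$ satisfy $\gamma(\nu,Q)\le\eta\nu(3Q)$. Then*

$$\sum\nu(3Q')\le\tau\nu(3Q),$$

*where the sum is over the dyadic cubes $Q'\subseteq Q$ of side $\ell(Q)/L$ with $\nu(3Q')<L^{-D}\nu(3Q)$.*

*Proof* Suppose that there are counterexamples for arbitrarily large $s$. We suppress their dependence on $s$, and let constants depend on $\tau$. After rescaling, restricting, and normalizing, we may assume that $Q=Q_0$ and that $\nu$ is a law on $3Q_0\cap F$.

The union of the sets $3Q'$ in the sum lies in $2Q_0$ and has mass at least $3^{-d}\tau$. Remove from it the points with $\nu(B(x,1/L))<L^{-2d}$, which have total mass at most $CL^{-d}$. Let $\mu$ be the normalized restriction of $\nu$ to what remains. Every dyadic cube of side $1/L$ has $\mu$-mass at most $CL^{-D}$. Write $\mathrm{Ent}_j$ for the Shannon entropy, in base two, of $\mu$ on the dyadic cubes of side $2^{-j}$. Then

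$$\mathrm{Ent}_s\ge Ds-C.\tag{19}$$

Draw $x$ from $\mu$ and, independently, $j$ uniformly from $\{1,\dots,s\}$. Put

$$\nu_{x,j}=\frac{\nu(x+2^{-j}\,\cdot\,)}{\nu(B(x,2^{-j}))},\qquad F_{x,j}=2^j(F-x).$$

For fixed $x$, the non-negative numbers $\log_2[\nu(B(x,2^{1-i}))/\nu(B(x,2^{-i}))]$, for integers $i\le s$, have sum at most $2ds$. The Hardy–Littlewood maximal inequality on $\mathbb Z$ shows that, with probability at least $1-C/A$,

$$\nu_{x,j}(B(0,2^i))\le2^{Ai}\quad\text{for all }i\ge0.$$

The measures that obey these bounds and give mass at least one to the closed unit ball form a vaguely compact set. Along a subsequence, $(\nu_{x,j},F_{x,j})$ therefore converges in law to a pair $(\nu_*,F_*)$. Almost surely $\nu_*$ is non-zero, has polynomial growth, and is supported in $F_*$.

Let $T_s$ attain the minimum in $\gamma(\nu,Q_0)$. We may assume that $T_s\to T$. For fixed $\chi\in C_c^\infty(\mathbb R^d)$ and all $j\le s$ beyond a threshold depending on $\chi$, rescaling $\chi$ into $3Q_0$ gives

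$$\Big|\int\langle T_s,\nabla^k\chi\rangle\,d\nu_{x,j}\Big|\le C_\chi L^{2d+1}\eta\to0.$$

Hence $T(\partial)\nu_*=0$ on $\mathbb R^d$ almost surely.

Let $\mathcal L$ be the compact family of closed sets that contain a line through the origin. By Lemma 1, the distance from $2^{-i}F_*$ to $\mathcal L$ tends to zero almost surely as $i\to\infty$. But $2^{-i}F_*$ has the same law as $F_*$, because $F_{x,j+1}=2F_{x,j}$ and $j$ is uniform. Thus $F_*\in\mathcal L$ almost surely.

Fix $m$ with $1+\log_2^+N(2^m)<Dm$. There is a neighbourhood $\mathcal U$ of $\mathcal L$ such that, for every $F'\in\mathcal W$, the set $\{y\in Q_0:F'-y\in\mathcal U\}$ meets at most $N(2^m)$ dyadic cubes of side $2^{-m}$. Otherwise a limit of such sets $F'$, along shrinking neighbourhoods, would contradict the definition of $N(2^m)$.

Apply this inside each cube of side $2^{-j}$. Conditioning on whether $F_{x,j}\in\mathcal U$ costs at most one bit, so

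$$\mathrm{Ent}_{j+m}-\mathrm{Ent}_j\le1+\log_2^+N(2^m)+dm\,\mu\{x:F_{x,j}\notin\mathcal U\}.$$

Average over $1\le j\le s$. The last term tends to zero, while by (19) the left side is at least $Dm-o(1)$. This contradicts the choice of $m$. □

The next result is deterministic.

**Proposition 3** *There are $c_0,C_0>0$, depending only on $d$ and $k$, with the following property. Let $L\ge2$ be a power of two, $0<\eta\le1$, and $0<a\le c_0\eta$. For $0\le j\le m$, let $\nu_j$ be a finite measure, let $\mathcal A_j$ and $\mathcal C_j$ be disjoint finite families of dyadic cubes of side $L^{-j}$, and put $w_Q=\nu_j(3Q)$ for these cubes. Suppose that $\psi_Q,\chi_{Q,\alpha}\in\mathcal T(Q)$ satisfy*

$$\int\nabla^k\psi_Q\,d\nu_j=0\quad(Q\in\mathcal A_j),\qquad\int\nabla^k\chi_{Q,\alpha}\,d\nu_j=\eta w_Qe_\alpha\quad(Q\in\mathcal C_j,\ |\alpha|=k).$$

*Then there are $h_Q\in(0,1]$, $\chi_Q\in\{\pm\chi_{Q,\alpha}:|\alpha|=k\}$, and bounded continuous functions $\Psi_{-1}=1,\Psi_0,\dots,\Psi_m$ such that:*

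1. *The function $a\sum_j\big(\sum_{\mathcal A_j}h_Q\psi_Q+\sum_{\mathcal C_j}h_Q\chi_Q\big)$ belongs to $C_0\mathcal F_k$.*
2. *For $Q\in\mathcal A_j\cup\mathcal C_j$ we have $1/2\le h_Q\Psi_{j-1}\le2$ on $3Q$.*
3. *For every $j$,*
$$\int(\Psi_j-\Psi_{j-1})\,d\nu_j\le C_0a^2\sum_{\mathcal A_j}\frac{w_Q}{h_Q}-\frac{a\eta}{\sqrt\kappa}\sum_{\mathcal C_j}w_Q\Big(\frac1{h_Q}-2\Big).$$

*Proof* We construct the partial sums $f_j$ of the function in Part 1, starting from $f_{-1}=0$. Write $U_j=\nabla^kf_j$, $H_j=1-|U_j|^2$, and $\Psi_j=1/H_j$. For $Q\in\mathcal A_j\cup\mathcal C_j$, let $p_Q$ and $h_Q$ be the values of $U_{j-1}$ and $H_{j-1}$ at the centre of $Q$. For $Q\in\mathcal C_j$, the largest coordinate of $p_Q$ determines a choice of $\chi_Q$ with

$$\int\langle p_Q,\nabla^k\chi_Q\rangle\,d\nu_j\le-\frac{\eta w_Q|p_Q|}{\sqrt\kappa}\le-\frac{\eta w_Q(1-h_Q)}{\sqrt\kappa}.\tag{20}$$

We claim that, for a suitable $C_*$ and small $c_0$,

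$$H_j>0\quad\text{and}\quad|\nabla U_j|\le C_*aL^jH_j\quad\text{everywhere}.\tag{21}$$

Assume this for $j-1$. Then $|\nabla\log H_{j-1}|\le2C_*aL^{j-1}$, which gives Part 2. By Part 2 and the bounded overlap of the cubes $3Q$,

$$|U_j-U_{j-1}|\le C'aH_{j-1},\qquad|\nabla(U_j-U_{j-1})|\le C'aL^jH_{j-1},$$

where $C'$ does not depend on $C_*$. For small $c_0$ we get $H_j\ge\frac34H_{j-1}$, and hence $|\nabla U_j|\le\frac43(C_*/2+C')aL^jH_j$. So (21) holds with $C_*=4C'$.

In particular $|\nabla^kf_m|<1$. The derivatives of lower order are bounded by $C\sum_jL^{-j}$. This proves Part 1.

For Part 3, let $\Psi(p)=(1-|p|^2)^{-1}$, so that $\nabla\Psi(p)=2p\Psi(p)^2$ and $|\nabla^2\Psi|\le C\Psi^3$. Since $1-|p|^2$ is concave, Taylor's formula gives

$$\Psi_j-\Psi_{j-1}\le\langle\nabla\Psi(U_{j-1}),U_j-U_{j-1}\rangle+Ca^2\sum_{\mathcal A_j\cup\mathcal C_j}h_Q^{-1}\mathbf 1_{3Q}.$$

On $3Q$ we have $|U_{j-1}-p_Q|\le Cah_Q$ by (21), and thus

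$$|\nabla\Psi(U_{j-1})-2p_Q/h_Q^2|\le Ca/h_Q^2.$$

In the term belonging to $Q$, we may therefore replace $\nabla\Psi(U_{j-1})$ by the constant $2p_Q/h_Q^2$. After integration against $\nu_j$, the total error attached to $Q$ is at most $C_0a^2w_Q/h_Q$.

For $Q\in\mathcal A_j$ the main term vanishes. For $Q\in\mathcal C_j$ it is at most $-2\kappa^{-1/2}a\eta w_Q(1/h_Q-1)$ by (20). Part 3 follows once $C_0c_0\le\kappa^{-1/2}$. □

The last result expresses the cancellation that takes place along a family of parallel lines.

**Proposition 4** *Let $\sigma$ be a finitely supported law on $[0,1)^{d-1}$, and let $P=\lambda\otimes\sigma$, where $\lambda$ is Lebesgue measure on $[0,1)$. For dyadic $I\subseteq[0,1)^{d-1}$ put $b_I=\ell(I)^{k-1/2}\sigma(I)^{1/2}$, and let $B=\sum_Ib_I$. Then for all $n,s\in\mathbb N$ and every finite measure $\rho$,*

$$R_n(P)\le C2^{-s/2}B+C_s\Big((\|\rho\|B)^{1/2}+\sum_I(b_I-\rho(I))^+\Big),$$

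*where $C_s$ depends only on $d$, $k$, and $s$.*

*Proof* Write $x=(v,y)\in\mathbb R\times\mathbb R^{d-1}$. Multiply $f\in\mathcal F_k$ by a fixed cut-off in $v$, equal to one on $[0,1]$ and supported in $(-1,2)$, and expand it in a Fourier series in $v\in[-1,2]$. Let $f_0$ be the zero mode, and for $j\ge1$ let $f_j$ collect the modes with index of modulus in $[2^{j-1},2^j)$. The series $\sum f_j$ converges uniformly. With $\|\cdot\|_2$ denoting the $L^2$-norm in $v$, Parseval's identity gives, for every $y$,

$$\sum_j4^{j(k-i)}\|\nabla_y^if_j(\cdot,y)\|_2^2\le C,\qquad0\le i\le k.\tag{22}$$

Let $V_{j,I}$ be spanned by the products of a mode in block $j$, a polynomial in $y$ of degree less than $k$, and $\mathbf 1_I(y)$. Its dimension is at most $C2^j$. Expansion in an orthonormal basis yields random variables $Z_{j,I}$ with $EZ_{j,I}^2\le C$ and

$$|\mathbb G_n(g)|\le2^{j/2}Z_{j,I}\|g\|_{L^2(P)}\quad\text{for all }g\in V_{j,I}.\tag{23}$$

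Let $\Pi_If_j\in V_{j,I}$ be $\mathbf 1_I$ times the Taylor polynomial of $f_j$ in $y$, of degree $k-1$, at the corner of $I$. With $\hat I$ the dyadic parent of $I$,

$$f_j=\sum_{\ell(I)=2^{-j-s}}\Pi_If_j+\sum_{\ell(I)<2^{-j-s}}\big(\Pi_If_j-\mathbf 1_I\Pi_{\hat I}f_j\big).$$

By (22) with $i=k$, both $\mathbf 1_If_j-\Pi_If_j$ and the terms of the second sum have $L^2(P)$-norm at most $C\ell(I)^{1/2}b_I$. By (23), the second sums together contribute at most $C2^{-s/2}B$ to $R_n(P)$.

For $J$ of side $2^{-j-ks}$, put $t_J=2^{jk}\inf_{y\in J}\|f_j(\cdot,y)\|_2$. Then $\sum_{J\ni y}t_J^2\le C$ for every $y$, by (22) with $i=0$. Let $I\supseteq J$ have side $2^{-j-s}$. By (22) with $i=1$, we have $\|f_j(\cdot,y)\|_2\le2^{-jk}t_J+C\ell(I)^k$ on $J$. Hence

$$2^{j/2}\|\Pi_If_j\|_{L^2(P)}\le C2^{-s/2}b_I+C_s\sum_{J\subseteq I,\ \ell(J)=2^{-j-ks}}b_Jt_J.$$

The first term again contributes at most $C2^{-s/2}B$. Each $J$ occurs for only one pair $(j,I)$, and we write $Z_J=Z_{j,I}$. Since $b_J\le(b_J\rho(J))^{1/2}+(b_J-\rho(J))^+$ and $t_J\le C$,

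$$\sum_Jb_Jt_JZ_J\le\Big(\sum_J\rho(J)t_J^2\Big)^{1/2}\Big(\sum_Jb_JZ_J^2\Big)^{1/2}+C\sum_J(b_J-\rho(J))^+Z_J.$$

Here $\sum_J\rho(J)t_J^2\le C\|\rho\|$ for every $f$. Taking the supremum over $f$ and then expectations finishes the proof. □
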